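\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algpseudocode}
\usepackage[section]{algorithm}
\renewcommand{\b}{{\bm{b}}}
\renewcommand{\c}{{\bm{c}}}
\renewcommand{\r}{{\bm{r}}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\e}{{\bm{e}}}
\newcommand{\g}{{\bm{g}}}
\newcommand{\s}{{\bm{s}}}
\newcommand{\w}{{\bm{w}}}
\newcommand{\x}{{\bm{x}}}
\newcommand{\y}{{\bm{y}}}
\newcommand{\z}{{\bm{z}}}
\newcommand{\bu}{{\bm{u}}}
\newcommand{\bd}{{\bm{d}}}
\newcommand{\bz}{{\bm{0}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Convergence Proof for a Primal-Dual Frank-Wolfe Algorithm for Linear Programming}
\author{Claude}
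\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hough and Vavasis that FWLP-P, a regularized primal-dual Frank-Wolfe algorithm, solves a linear program to accuracy $\epsilon$ in $\bigO(1/\epsilon^2)$ iterations. A four-line induction bounds the primal-dual gap, and a midpoint argument turns this into bounds on infeasibility. The only outside facts needed are LP duality and the inequality characterizing a projection. The resulting estimate is explicit, allows any dual starting point, and has a smaller leading constant than the original.
\end{abstract}

\section{Introduction}
First-order methods are attractive for linear programs that are too large for matrix factorization. One source of such methods is the Frank-Wolfe algorithm \cite{FW}, which repeatedly averages its iterate with the solution of a simple subproblem. This paper concerns its use on the standard-form LP
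\begin{equation}\label{eq:primal}
  \min\{\c^T\x : A\x=\b,\ \x\ge\bz\},
\end{equation}
where $A\in\R^{m\times n}$, together with the dual
\begin{equation}\label{eq:dual}
  \max\{\b^T\y : A^T\y\le\c\}.
\end{equation}
We assume that an optimal pair $(\x^*,\y^*)$ exists. Dual infeasibility is measured by
\[
  l(\y):=\max\bigl(0,\ \max_j\,[A^T\y-\c]_j\bigr).
\]
We call $(\x,\y)$ \emph{$\epsilon$-optimal} if $\x\ge\bz$ and each of $\|\b-A\x\|_1$, $l(\y)$, and $|\c^T\x-\b^T\y|$ is at most $\epsilon$.

Hough and Vavasis \cite{HV} approach \eqref{eq:primal} and \eqref{eq:dual} through the saddle-point problem
\[
  \min_{\x\in\Delta}\max_{\y\in\Gamma}\ \L(\x,\y):=\c^T\x+\y^T(\b-A\x),
\]
in which $\Delta:=\{\x\ge\bz:\|\x\|_1\le\xi\}$, $\Gamma:=[-\eta,\eta]^m$, and the parameters $\xi,\eta>0$ satisfy
\begin{equation}\label{eq:assum}
  \xi\ge2\|\x^*\|_1,\qquad \eta\ge2\|\y^*\|_\infty.
\end{equation}
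Their algorithm FWLP alternates Frank-Wolfe steps in $\x$ and $\y$, and its variant FWLP-P adds a vanishing quadratic term to each subproblem. Their main result \cite[Theorem 3]{HV} is that FWLP-P reaches an $\epsilon$-optimal pair in $\bigO(1/\epsilon^2)$ iterations.

The proof in \cite{HV}, which is the only one we know of, begins with an exact recursion for a potential $U_k$. Its two error terms are split into seven pieces, one of which requires a Lipschitz estimate comparing the solutions of consecutive subproblems. The recursion is then solved, and $U_k$ is related to infeasibility by two sensitivity lemmas, each with its own auxiliary pair of LPs. The proof given here has one error term, never compares consecutive subproblems, and uses no auxiliary LP.

The ingredients have precedents. The closest is Nesterov's analysis of dual averaging \cite{Nes09}, from which we take the idea of carrying a quadratically regularized gap from step to step and absorbing the error by completing a square. Related invariants appear in the excessive gap and smoothed gap techniques \cite{Nes05,TFC}, and $U_k$ is itself a quantity of this type. Bounding infeasibility by a gap taken over a set twice as large as the optimizer is also standard; see, e.g., \cite[Theorem 3.60]{Beck}. The saddle-point method of \cite{Nes09} updates both variables simultaneously, so its guarantee does not apply as stated to FWLP-P. Alternation can be handled by no-regret arguments \cite{FS,WAL}. That route would call for a regret bound for the primal player, another for a dual player who looks ahead and has different regularization weights, and a reduction from regret to the gap. Our simplification is to write the two half-steps as a \emph{single} projection and to compare the projected vector with the residual at the \emph{new} iterate. One induction then covers both variables, and no result from these works is invoked.

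Frank-Wolfe methods for saddle-point problems without regularization are studied in \cite{Gidel,Hough}. In particular, Hough \cite{Hough} proves asymptotic convergence for simultaneous updates. The rate considered here cannot be expected in that setting, since the special case of fictitious play can converge at an arbitrarily slow polynomial rate \cite{ALW}.

We recall FWLP-P in Section~\ref{sec:alg} and prove the theorem in Section~\ref{sec:conv}. Section~\ref{sec:U}, which is not needed for the proof, shows that the same argument recovers the estimates on $U_k$ in \cite{HV}.

\section{FWLP-P}\label{sec:alg}
The method is given as Algorithm~\ref{alg:fwlpp}. We index the starting point by $1$ to match the loop counter. Norms without a subscript are Euclidean for vectors and spectral for matrices.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\Require $\x_1\in\R^n_+$, $\y_1\in\R^m$, data $A,\b,\c$, and parameters $\xi,\eta>0$.
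\For{$k=1,2,\ldots$}
  \State $\r_{k+1}:=\argmin_{\r\in\Delta}\bigl\{(\c-A^T\y_k)^T\r+\|\r\|^2/(2\sqrt k)\bigr\}$
  \State $\x_{k+1}:=(k\x_k+\r_{k+1})/(k+1)$
  \State $\s_{k+1}:=\argmax_{\s\in\Gamma}\bigl\{(\b-A\x_{k+1})^T\s-\|\s\|^2/(2\sqrt k)\bigr\}$
  \State $\y_{k+1}:=(k\y_k+\s_{k+1})/(k+1)$
\EndFor
\end{algorithmic}
\caption{FWLP-P \cite{HV}.}
\label{alg:fwlpp}
\end{algorithm}

Write $\z=(\x,\y)$, $\w=(\r,\s)$, and $\Z:=\Delta\times\Gamma$, and collect the two residuals in the vector
\[
  \g(\x,\y):=(A^T\y-\c,\ \b-A\x).
\]
Line 2 projects $\sqrt k(A^T\y_k-\c)$ onto $\Delta$, and line 4 projects $\sqrt k(\b-A\x_{k+1})$ onto $\Gamma$. Hence the iterates satisfy
\begin{align}
  \w_{k+1}&=\proj_{\Z}\bigl(\sqrt k\,\g(\x_{k+1},\y_k)\bigr),\label{eq:proj}\\
  (k+1)\z_{k+1}&=k\z_k+\w_{k+1}.\label{eq:avg}
\end{align}
Our bounds involve the constants
\[
  R:=\sqrt{\xi^2+m\eta^2},\qquad G:=2\|A\|\max\{\sqrt m\,\eta,\ \|\y_1\|\}.
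\]
Note that $\|\w\|\le R$ on $\Z$. Also, $\|A^T(\s_{k+1}-\y_k)\|\le G$, because $\y_k$ is the average of $\y_1,\s_2,\ldots,\s_k$ and each $\s_j$ lies in $\Gamma$.

\section{Convergence analysis of FWLP-P}\label{sec:conv}
We work with the usual gap function
\begin{equation}\label{eq:phi}
  \phi(\z,\w):=\L(\x,\s)-\L(\r,\y)=\c^T\x-\b^T\y+\g(\z)^T\w
\end{equation}
and the primal-dual gap $\M(\z):=\max_{\w\in\Z}\phi(\z,\w)$. Lemma~\ref{lem:gap} shows that $\M(\z_k)\le\bigO(1/\sqrt k)$, and Lemma~\ref{lem:opt} shows that $\M$ controls all three measures of error.

\subsection{Deriving the recursion}
The function $\phi$ is affine in its first argument, and $\phi(\w,\w)=0$. Therefore \eqref{eq:avg} gives
\begin{equation}\label{eq:rec}
  (k+1)\,\phi(\z_{k+1},\w_{k+1})=k\,\phi(\z_k,\w_{k+1}).
\end{equation}
To pass from $\w_{k+1}$ to another point $\w\in\Z$, we use the inequality characterizing the projection \eqref{eq:proj}:
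\begin{equation}\label{eq:vi}
  \sqrt k\,\g(\x_{k+1},\y_k)^T(\w-\w_{k+1})\le\w_{k+1}^T(\w-\w_{k+1}).
\end{equation}
The residual in \eqref{eq:vi} is almost $\g(\z_{k+1})$, since
\begin{equation}\label{eq:lag}
  (k+1)\,\|\g(\z_{k+1})-\g(\x_{k+1},\y_k)\|=\|A^T(\s_{k+1}-\y_k)\|\le G.
\end{equation}

\subsection{Bounding the gap function}
Let $\beta_1:=0$ and $\beta_{k+1}:=(k+1)/\sqrt k$ for $k\ge1$. From $\beta_{k+1}^2=k+2+1/k$ we see that this sequence is increasing and that $\beta_{k+1}\ge\sqrt k$.

\begin{lemma}\label{lem:gap}
For all $k\ge1$ and all $\w\in\Z$,
\begin{equation}\label{eq:inv}
  k\,\phi(\z_k,\w)\le\M(\z_1)+G^2\sqrt{k-1}+\frac{\beta_k}{2}\|\w\|^2.
\end{equation}
\end{lemma}
\begin{proof}
For $k=1$ this holds by the definition of $\M$. Assume it for some $k\ge1$. Fix $\w\in\Z$, and abbreviate $\bu:=\w_{k+1}$, $\bd:=\w-\bu$, and $\beta:=\beta_{k+1}$. Then
\begin{align*}
  (k+1)\,\phi(\z_{k+1},\w)
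  &=k\,\phi(\z_k,\bu)+(k+1)\,\g(\z_{k+1})^T\bd\\
  &\le k\,\phi(\z_k,\bu)+\beta\,\bu^T\bd+G\|\bd\|\\
  &\le k\,\phi(\z_k,\bu)-\frac\beta2\|\bu\|^2+\frac{G^2}{2\beta}+\frac\beta2\|\w\|^2\\
  &\le\M(\z_1)+G^2\Bigl(\sqrt{k-1}+\frac1{2\sqrt k}\Bigr)+\frac\beta2\|\w\|^2.
\end{align*}
Here, the first line is \eqref{eq:phi} with \eqref{eq:rec}, and the second is \eqref{eq:vi} with \eqref{eq:lag}. The third uses $G\|\bd\|\le\beta\|\bd\|^2/2+G^2/(2\beta)$ and $2\bu^T\bd+\|\bd\|^2=\|\w\|^2-\|\bu\|^2$. The fourth is the induction hypothesis at the point $\bu\in\Z$, together with $\beta\ge\beta_k$ and $\beta\ge\sqrt k$. Since $\sqrt k-\sqrt{k-1}\ge1/(2\sqrt k)$, we obtain \eqref{eq:inv} for $k+1$.
\end{proof}

\subsection{Proving that a small gap implies near-optimality}
Let $\z^*:=(\x^*,\y^*)$. Assumption \eqref{eq:assum}, which has not been used so far, says exactly that $2\z^*\in\Z$.

\begin{lemma}\label{lem:opt}
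Assume \eqref{eq:assum}. For every $\z=(\x,\y)$ with $\x\ge\bz$,
\[
  \xi\,l(\y)+\eta\,\|\b-A\x\|_1\le2\M(\z)
  \qquad\mbox{and}\qquad
  |\c^T\x-\b^T\y|\le\M(\z).
\]
\end{lemma}
\begin{proof}
Since $A\x^*=\b$ and $\c^T\x^*=\b^T\y^*$, we have $\phi(\z,\z^*)=(\c-A^T\y^*)^T\x\ge0$. For any $\w\in\Z$, the midpoint $\z^*+\w/2$ of $2\z^*$ and $\w$ lies in $\Z$, so
\[
  \tfrac12\,\g(\z)^T\w=\phi(\z,\z^*+\w/2)-\phi(\z,\z^*)\le\M(\z).
\]
The maximum of $\g(\z)^T\w$ over $\Z$ is $\xi\,l(\y)+\eta\|\b-A\x\|_1$, which proves the first bound. For the second, $\c^T\x-\b^T\y=\phi(\z,\bz)$, and
\[
  \M(\z)\ge\phi(\z,\bz)=2\phi(\z,\z^*)-\phi(\z,2\z^*)\ge-\M(\z).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assum}, and let $\x_1\ge\bz$ and $\y_1\in\R^m$ be arbitrary. For every $k\ge2$, the iterates of FWLP-P satisfy
\[
  \x_k\ge\bz,\qquad
  \|\b-A\x_k\|_1\le\frac{2E_k}{\eta},\qquad
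  l(\y_k)\le\frac{2E_k}{\xi},\qquad
  |\c^T\x_k-\b^T\y_k|\le E_k,
\]
where
\[
  E_k:=\frac{\M(\z_1)}{k}+\frac{G^2}{\sqrt k}+\frac{R^2}{2\sqrt{k-1}}.
\]
In particular, every iterate after the first $\bigO(1/\epsilon^2)$ is $\epsilon$-optimal for \eqref{eq:primal} and \eqref{eq:dual}.
\end{theorem}
\begin{proof}
Each $\x_k$ is an average of nonnegative vectors. Dividing \eqref{eq:inv} by $k$ and using $\|\w\|\le R$ gives $\M(\z_k)\le E_k$. Now apply Lemma~\ref{lem:opt}, and note that $E_k=\bigO(1/\sqrt k)$.
\end{proof}

\section{Relating the gap function to $\bm{U_k}$}\label{sec:U}
Hough and Vavasis state their quantitative results in terms of $U_k$. We check here that nothing has been lost by avoiding it. In our notation their potential is
\[
  U_k=\phi(\z_k,\hat\w_k)-\frac{\|\hat\w_k\|^2}{2\sqrt k},
  \qquad \hat\w_k:=(\r_{k+1},\s_k),\qquad k\ge2.
\]
For every $\w=(\r,\s)\in\Z$ we have
\begin{equation}\label{eq:Ucomp}
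  \phi(\z_k,\w)-\frac{\|\r\|^2}{2\sqrt k}-\frac{\|\s\|^2}{2\sqrt{k-1}}\le U_k.
\end{equation}
Indeed, by lines 2 and 4 of the algorithm the left side is largest at $\hat\w_k$, where the inequality is clear.

Taking $\w=\bz$ in \eqref{eq:Ucomp} gives $\c^T\x_k-\b^T\y_k\le U_k$. Using \eqref{eq:Ucomp} to bound $\M(\z_k)$ in Lemma~\ref{lem:opt} gives
\[
  \xi\,l(\y_k)+\eta\,\|\b-A\x_k\|_1\le2U_k+\frac{\xi^2}{\sqrt k}+\frac{m\eta^2}{\sqrt{k-1}}.
\]
These are the conclusions of \cite[Theorem 2]{HV}.\footnote{The factor $m$ appears in the proof of that theorem but is omitted from its statement. It is needed. Let $\e\in\R^4$ be the all-ones vector, and take $A=4I$, $\b=\e$, $\c=4\e$, $\xi=\eta=2$, and $\z_1=(\bz,\e)$. Then $\z_2=\hat\w_2=(\bz,\e)$, $U_2=-\sqrt2$, and $\|\b-A\x_2\|_1=4$, whereas the bound without $m$ equals $2$.}

The remaining estimate, \cite[Theorem 1]{HV}, is proved there in the form $U_k\le F/\sqrt k$ for $k\ge2$, where
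\[
  F:=\max\Bigl\{\sqrt2\,U_2,\ \ 36m\eta^2\|A\|^2+12\sqrt m\,\eta\|A\|\|\c\|+\tfrac32\xi^2+m\eta^2\Bigr\}.
\]
That proof uses $\|\y_k\|\le\sqrt m\,\eta$, so for this comparison we take $\y_1\in\Gamma$. Then $F\ge9G^2+R^2$. The case $k=2$ is built into $F$. By \eqref{eq:Ucomp} and $\beta_2=2$, inequality \eqref{eq:inv} holds at $k=2$ with $2U_2$ in place of $\M(\z_1)$. The induction step does not depend on the value of this constant, so the same is true for all $k\ge2$. Taking $\w=\hat\w_k$, we find for $k\ge3$ that
\begin{align*}
  \sqrt k\,U_k
  &\le\frac{2U_2}{\sqrt k}+G^2+\frac{R^2}{2}\Bigl(\sqrt{\tfrac{k}{k-1}}-1\Bigr)\\
  &\le\sqrt{\tfrac23}\,F+G^2+\frac{R^2}{8}
   \le\Bigl(\sqrt{\tfrac23}+\tfrac18\Bigr)F\le F.
\end{align*}
Thus the original constant is recovered. Theorem~\ref{thm:main} improves on it asymptotically: the coefficient of $1/\sqrt k$ in $E_k$ is $G^2+R^2/2$, compared with $F+R^2/2$ in \cite{HV}, and $G^2\le F/9$.

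\section{Conclusion}
We derived the $\bigO(1/\sqrt k)$ rate of FWLP-P from the identity $\phi(\w,\w)=0$, one projection inequality, and one completed square.

The exponent cannot be improved on any instance with $\b\ne\bz$. To see this, take $\w=(\bz,\s_{k+1})$ in \eqref{eq:vi} to obtain $\|\r_{k+1}\|^2\le\xi\sqrt k\,l(\y_k)$. If $l(\y_k)$ were $o(1/\sqrt k)$, then $\r_k$, and hence the averages $\x_k$, would tend to $\bz$. This contradicts $A\x_k\to\b$.

Our argument gives no rate for the unregularized algorithm FWLP. The quadratic term is what absorbs $G\|\bd\|$ in the proof of Lemma~\ref{lem:gap}, and without it the same induction bounds $\M(\z_k)$ only by a constant.

\begin{thebibliography}{99}
\bibitem{ALW} J.~Abernethy, J.~Lazarsfeld, and A.~Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

\bibitem{Beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

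\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem{FS} Y.~Freund and R.~E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29:79--103, 1999.

\bibitem{Gidel} G.~Gidel, T.~Jebara, and S.~Lacoste-Julien. Frank-Wolfe algorithms for saddle point problems. In \emph{Proceedings of AISTATS}, 2017.

\bibitem{Hough} M.~Hough. Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104, 2026.

\bibitem{HV} M.~Hough and S.~A. Vavasis. A primal-dual Frank-Wolfe algorithm for linear programming. arXiv:2402.18514, 2024.

\bibitem{Nes05} Yu.~Nesterov. Excessive gap technique in nonsmooth convex minimization. \emph{SIAM Journal on Optimization}, 16(1):235--249, 2005.

\bibitem{Nes09} Yu.~Nesterov. Primal-dual subgradient methods for convex problems. \emph{Mathematical Programming}, 120(1):221--259, 2009.

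\bibitem{TFC} Q.~Tran-Dinh, O.~Fercoq, and V.~Cevher. A smooth primal-dual optimization framework for nonsmooth composite convex minimization. \emph{SIAM Journal on Optimization}, 28(1):96--134, 2018.

\bibitem{WAL} J.-K. Wang, J.~Abernethy, and K.~Y. Levy. No-regret dynamics in the Fenchel game: A unified framework for algorithmic convex optimization. arXiv:2111.11309, 2021.
\end{thebibliography}
\end{document}
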